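# Almost optimal branch decompositions over the rationals and application to hidden sparsity in semidefinite programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of chordal methods for semidefinite programming depends on the basis in which the data are written. We give a randomized polynomial-time algorithm that finds an almost optimal basis. Consider a semidefinite program with rational data and $m$ constraint matrices that have no common null vector. Suppose that some real congruence gives the data a chordal sparsity pattern with cliques of order at most $\omega$, with each constraint matrix supported on one clique. (For constraint matrices of rank one, the last condition is automatic.) With high probability, the algorithm finds a rational congruence that does the same with cliques of order $\omega\,2^{O(\sqrt{\log 2\omega})}\log 2m$.

The main step is a randomized algorithm that takes rational vectors of branch-width at most $k$ and finds a branch decomposition of width $k\,2^{O(\sqrt{\log 2k})}$. Its running time is polynomial in the input length, uniformly in $k$. We also show that polynomially many rank queries cannot guarantee width $o(k^2/\log^3 k)$. The algorithm passes this barrier by rescaling blocks of vectors with a log-determinant potential.

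## 1 Introduction

Algorithms for large semidefinite programs (SDPs) can often replace dense eigenvalue decompositions by sparse Cholesky factorizations. The Bregman primal–dual method of Jiang and Vandenberghe [15] is an example. If the coefficient matrices of the problem

$$\begin{array}{ll}\text{minimize}&\mathbf{tr}(CX)\\ \text{subject to}&\mathbf{tr}(A_iX)=b_i,\quad i=1,\ldots,m\\ &X\in\mathbf S^n_+\end{array}\tag{1}$$

share a chordal pattern with clique number $\omega$, then each factorization used in its proximal step takes $O(n\omega^2)$ operations. Conversion methods for interior-point solvers are governed by closely related quantities [10, 25, 27].

These quantities depend on the basis. The substitution $X=P\tilde XP^T$, with $P$ nonsingular, gives an equivalent SDP with coefficients $P^TCP$ and $P^TA_iP$, and it can turn a dense problem into a very sparse one. The graph partitioning experiments in [15, Section 4.2] rely on a substitution of this kind, designed for that problem in [10]. This paper asks whether a good substitution can be found automatically.

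We divide the coefficient matrices into two lists. The *local* matrices $A_1,\ldots,A_m$ are constraint matrices that we wish to confine to single cliques. The *global* matrices $C_1,\ldots,C_q$ are the cost matrix and any further constraint matrices. All are symmetric, $n\times n$, and rational. We assume that $m\ge2$, that the $A_i$ are nonzero, and that

$$\bigcap_{i=1}^m\mathbf{null}\,A_i=\{0\}.\tag{2}$$

A *sparse representation* is a nonsingular real matrix $P$ and a chordal pattern $E$ with two properties: every $P^TC_jP$ has pattern $E$, and the indices of the nonzero rows of every $P^TA_iP$ lie in a clique of $E$. We denote by $\omega^\star$ the smallest clique number of a sparse representation. Two choices of the lists are of particular interest.

- All constraint matrices are local. Then (2) holds whenever the feasible set is nonempty and bounded. The number $\omega^\star-1$ is the minimum, over all congruences, of the treewidth of the *extended* aggregate sparsity graph. This treewidth controls the cost of chordal conversion [27].
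- The constraint matrices of rank one satisfy (2) and are declared local, and all other matrices are global. The nonzero rows of a rank-one matrix always form a clique. Therefore $\omega^\star-1$ is the minimum, over all congruences, of the treewidth of the ordinary aggregate sparsity graph. This case includes every SDP with a fixed diagonal and both applications in [15].

**Contributions** The results are stated in terms of the function

$$\psi(k)=k\,2^{c\sqrt{\log_2(2k)}}=k^{1+o(1)},$$

where $c>0$ is an absolute constant fixed in Section 3.1. Polynomial time means a number of bit operations that is polynomial in the input length and in $\log(1/\delta)$, where $\delta$ is the allowed failure probability.

**Theorem 1.** *For rational data that satisfy (2), a randomized polynomial-time algorithm finds, with probability at least $1-\delta$, a sparse representation with rational $P$ and clique number at most*

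$$\psi(2\omega^\star)\,(1+\log_{3/2}m).$$

The proof reduces the search for $P$ to a problem about vectors. Let $v_j$, $j\in J$, be a family of at least two vectors, and let $r(T)$ be the rank of the vectors indexed by $T\subseteq J$. The *connectivity* of $T$ is

$$\lambda(T)=r(T)+r(J\setminus T)-r(J).\tag{3}$$

A *branch decomposition* is a tree of maximum degree at most three whose leaves are the elements of $J$. Each edge divides the leaves into two sets, called its *sides*. The *width* of the tree is the largest connectivity of a side. The *branch-width* of the family is the smallest width of such a tree.

**Theorem 2.** *A randomized polynomial-time algorithm takes a family of rational vectors and returns a branch decomposition. If the branch-width is at most $k$, where $k\ge1$ is an integer, then with probability at least $1-\delta$ the decomposition has width at most $\psi(k)$.*

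Neither algorithm needs to know the optimal value, and the polynomials that bound the running times do not depend on it. The same approximation holds for the real rank-width of a rational symmetric matrix (Section 4.4). In contrast, an algorithm that sees the vectors only through polynomially many values of $r$ cannot guarantee width $o(k^2/\log^3k)$ (Section 3.4).

These are complexity results about exact ranks, and the constants are large. We do not claim that finding $P$ is cheaper than solving one dense SDP. Once found, $P$ serves for all right-hand sides and all cost matrices in the span of the data.

**Related work** Algorithms for choosing the basis of an SDP have mostly aimed at simultaneous block diagonalization [19], which corresponds to cliques that do not overlap. Tang and Toh [23] treat data that are given as sparse plus low-rank matrices. Solvers for problems of small treewidth [12, 27] work in the given basis. Wu [26] uses the real rank-width of the cost matrix to analyze low-rank factorizations. For integer programming, Chan *et al.* [3] search for a row-equivalent matrix of minimum tree-depth, in time that is polynomial when the depth is fixed.

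For graphs, treewidth $k$ can be approximated within a factor $O(\sqrt{\log k})$ in polynomial time [6]. That result uses flows and metric embeddings in the graph. For general connectivity functions, Oum and Seymour [21] obtain width $3k+1$ in time exponential in $k$. Later algorithms for rank-width and for represented matroids improve the ratio or the dependence on the input size, but remain at least exponential in $k$ [8, 14]. Svitkina and Fleischer [22] show that, with an evaluation oracle, balanced submodular cuts can be approximated within roughly the square root of the size of the ground set, and no better. This corresponds to widths of about $k^2$. We know of no earlier polynomial-time algorithm that attains width $k^{2-\epsilon}$, for a fixed $\epsilon>0$, for general rational vectors.

Several ingredients are borrowed. The outer loop in Section 3.3 is that of [21], and Section 2.2 is a case of Tutte's linking theorem [24]. The scaling in Section 2.3 is a block form of radial isotropic position [1, 9], and its analysis by a potential is standard in operator scaling [11]. The idea of combining many linkings into one weighted graph comes from the cut-matching game [16]. The new step is to alternate scaling with clustering. Scaling finds groups of vectors that lie almost entirely on one side of an unknown cut. Each group can then be rescaled by an arbitrary invertible matrix at little cost to that cut, and this reveals larger groups.

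**Outline** Section 2 constructs weighted graphs whose cuts are bounded by the connectivity function. Section 3 describes and analyzes the decomposition method. Section 4 applies it to semidefinite programming.

## 2 Projection weights for a family of vectors

### 2.1 Connectivity

The function (3) is symmetric and submodular:

$$\lambda(T)=\lambda(J\setminus T),\qquad \lambda(T\cap T')+\lambda(T\cup T')\le\lambda(T)+\lambda(T').$$

Adding one element to $T$ increases $r(T)$ by zero or one and decreases $r(J\setminus T)$ by zero or one. Hence

$$|\lambda(T)-\lambda(T')|\le|T\,\triangle\,T'|.\tag{4}$$

We write $r_B$ and $\lambda_B$ for the rank and connectivity functions of the columns of a matrix $B$.

We also use a standard fact about trees of maximum degree at most three: if at least two leaves are marked, then some edge has at least one third of the marked leaves on each side. We call such an edge *balanced* for the marked set.

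### 2.2 Linking two sets

**Linking** Let $W_1,W_2\subseteq J$ be disjoint sets of size $d\ge1$. In polynomial time one can find one of the following.

1. A set $Z$ with $W_1\subseteq Z$, $W_2\cap Z=\emptyset$, and $\lambda(Z)<d$.
2. A rational $d\times2d$ matrix $B=[\,I\;\;M\,]$, with $M$ nonsingular and the two halves indexed by $W_1$ and $W_2$, such that

$$\lambda_B\big(H\cap(W_1\cup W_2)\big)\le\lambda(H)\quad\text{for all }H\subseteq J.\tag{5}$$

*Proof.* On $J'=J\setminus(W_1\cup W_2)$ consider the two matroids with rank functions $r_i(T)=r(T\cup W_i)-r(W_i)$. The matroid intersection algorithm [5] finds, in polynomial time, a set $F$ that is independent in both and a set $T\subseteq J'$ with $|F|=r_1(T)+r_2(J'\setminus T)$. With $Z=T\cup W_1$, this equality reads

$$|F|=\lambda(Z)+r(J)-r(W_1)-r(W_2).$$

If $\lambda(Z)<d$ we return $Z$. Otherwise,

$$r(J)\ge r(F\cup W_1)=|F|+r(W_1)=r(J)+\lambda(Z)-r(W_2).$$

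Since $r(W_2)\le d\le\lambda(Z)$, we obtain $r(W_2)=\lambda(Z)=d$. By symmetry $r(W_1)=d$. Thus $|F|=r(J)-d$, and both $F\cup W_1$ and $F\cup W_2$ index bases of the span of the family.

Take the vectors of $W_0=W_1\cup W_2$ modulo the span of the vectors of $F$, and express them in the basis given by $W_1$. The result is a matrix $B=[\,I\;\;M\,]$ with $M$ nonsingular and $r_B(T)=r(T\cup F)-|F|$. For every $H$,

$$r((H\cap W_0)\cup F)\le r(H)+|F\setminus H|,\qquad r((W_0\setminus H)\cup F)\le r(J\setminus H)+|F\cap H|.$$

Adding these inequalities and subtracting $2|F|+d$ gives (5). □

### 2.3 Block scaling

Let $B=[\,I\;\;M\,]$ be as above. Suppose its columns are partitioned into $u$ groups $G_1,\ldots,G_u$ of size $s$, each contained in $W_1$ or in $W_2$. Thus $us=2d$. For a positive definite matrix $Y$ that is block diagonal with respect to the groups, define

$$\Pi=Y^{1/2}B^T(BYB^T)^{-1}BY^{1/2}.$$

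This is the orthogonal projector on the row space of $BY^{1/2}$. We denote its blocks by $\Pi_{ab}$ and define a symmetric nonnegative $u\times u$ matrix $Q$ by

$$Q_{ab}=\frac4s\|\Pi_{ab}\|_F^2\quad(a\ne b),\qquad Q_{aa}=0.$$

If $Y$ is rational then so is $Q$, because $\|\Pi_{ab}\|_F^2=\mathbf{tr}(Y_{aa}\Gamma_{ab}Y_{bb}\Gamma_{ba})$ with $\Gamma=B^T(BYB^T)^{-1}B$. Finally, let $\Delta$ be the block diagonal matrix with blocks $\Delta_a=\frac12I-\Pi_{aa}$.

**Bounds on the weights** The row sums of $Q$ are

$$\sum_bQ_{ab}=1-\frac4s\|\Delta_a\|_F^2\le1.\tag{6}$$

If $T$ is the union of the groups with indices in $\mathcal T\subseteq\{1,\ldots,u\}$, then

$$\sum_{a\in\mathcal T,\;b\notin\mathcal T}Q_{ab}\le\frac{\lambda_B(T)}s.\tag{7}$$

*Proof.* Let $\bar T$ be the set of the remaining columns. From $\Pi^2=\Pi$ we have

$$\|\Pi_{T\bar T}\|_F^2=\mathbf{tr}(\Pi_{TT}-\Pi_{TT}^2).$$

For a single group the right-hand side equals $s/4-\|\Delta_a\|_F^2$, which proves (6).

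Since $Y$ is block diagonal, $\Pi_{TT}$ has rank $r_B(T)$. Its eigenvectors with eigenvalue one correspond to the vectors in the range of $\Pi$ that vanish on $\bar T$. These form a space of dimension $d-r_B(\bar T)$. Hence exactly $r_B(T)+r_B(\bar T)-d=\lambda_B(T)$ eigenvalues of $\Pi_{TT}$ lie strictly between zero and one. Each contributes at most $1/4$ to the trace, and (7) follows. □

The quantity $\|\Pi_{T\bar T}\|_F^2$ is familiar as the variance of the number of points in $T$ for the determinantal measure with kernel $\Pi$ [18]. The bound (7) is useful only if the weights are not all small. This can be arranged by the choice of $Y$.

**Log-determinant iteration** In polynomial time one can compute a rational $Y$ for which

$$\sum_{a,b}Q_{ab}\ge u/2.\tag{8}$$

*Proof.* By (6), the inequality (8) is equivalent to $\|\Delta\|_F^2\le d/4$. Define

$$\Phi(Y)=\log\det(BYB^T)-\tfrac12\log\det Y.$$

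Let $Y_1$ and $Y_2$ be the diagonal blocks of $Y$ for $W_1$ and $W_2$. The determinant of $BYB^T=Y_1+MY_2M^T$ is at least the determinant of either term. Taking the geometric mean of the two bounds gives $\Phi(Y)\ge\log|\det M|$.

We start at $Y=I$. While $\|\Delta\|_F^2>d/4$, we form

$$Y^+=Y^{1/2}(I+\Delta)Y^{1/2}.$$

The blocks of $Y^+$ are the rational matrices $\frac32Y_{aa}-Y_{aa}\Gamma_{aa}Y_{aa}$. The eigenvalues of $\Delta$ lie in $[-\frac12,\frac12]$, so $\frac12Y\preceq Y^+\preceq\frac32Y$. Concavity of $\log\det$, and the inequality $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, give

$$\begin{aligned}\log\det(BY^+B^T)-\log\det(BYB^T)&\le\mathbf{tr}(\Pi\Delta)=\tfrac12\mathbf{tr}\,\Delta-\|\Delta\|_F^2,\\ \log\det Y^+-\log\det Y&\ge\mathbf{tr}\,\Delta-\|\Delta\|_F^2.\end{aligned}$$

Therefore $\Phi(Y^+)\le\Phi(Y)-\frac12\|\Delta\|_F^2\le\Phi(Y)-d/8$.

The next iterate is a symmetric block diagonal rounding $\hat Y$ of $Y^+$ with $\frac{49}{50}Y^+\preceq\hat Y\preceq\frac{51}{50}Y^+$. Rounding increases $\Phi$ by at most $d\log(51/49)<d/16$. The number of iterations is therefore at most

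$$\frac{16}d\big(\log\det(I+MM^T)-\log|\det M|\big),$$

which is polynomial in the length of $M$.

After $j$ iterations we have $3^{-j}I\preceq Y\preceq3^jI$. It is then sufficient to round each entry of $Y^+$ with absolute error at most $3^{-j-1}/(100d)$. The entries of the iterates have $O(j+\log 2d)$ bits. □

## 3 Decomposition method

We say that a set $Z$ *splits* a set $W\subseteq J$ if

$$\lambda(Z)<\min\{|W\cap Z|,\;|W\setminus Z|\}.\tag{9}$$

The exponential cost of the method in [21] comes from searching through the partitions of $W$ for such a set. Sections 3.1 and 3.2 replace this search by a polynomial-time procedure.

### 3.1 Algorithm

**Parameters** Fix an integer $k\ge1$ and put $\ell=1+\lceil\sqrt{\log_2(2k)}\,\rceil$. Let $D$ be the smallest power of two that satisfies the first relation in

$$D^{\ell-1}\ge256\cdot24^\ell k,\qquad w=2(8D)^\ell,\tag{10}$$

and define $w$ by the second. Minimality gives $D^{\ell-1}\le2^{\ell-1}\cdot256\cdot24^\ell k$. Since $k^{1/(\ell-1)}\le2^{\ell-1}$, we have $D=2^{O(\ell)}$ and $w=k\,2^{O(\ell)}$. We choose the constant in $\psi$ so that $w\le\psi(k)$ for all $k$.

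The input of the procedure is a set $W\subseteq J$ of size $w$. The procedure maintains $t$ disjoint groups $G_a\subseteq W$ of a common size $s$. Initially the groups are the $w$ singletons. There are $\ell$ phases, and each replaces $(t,s)$ by $(t/(8D),Ds)$. At the start of a phase, $t$ and $u=t/(8D)$ are powers of two and $u\ge2$. A phase has two steps.

**Weighting step** Index the groups by the elements of the finite field of order $t$, and fix an additive subgroup $F_0$ of order $u$. For each nonzero field element $\alpha$, the cosets of $\alpha F_0$ partition the groups into $8D$ *batches* of $u$ groups.

For every $\alpha$ and every batch, divide the batch into two halves of $u/2$ groups. Apply Section 2.2 to the unions $W_1$ and $W_2$ of the two halves. If a set $Z$ is returned, it splits $W$ and the procedure stops. Otherwise compute weights between the groups of the batch as in Section 2.3, so that (8) holds.

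For each $\alpha$, this gives a $t\times t$ matrix with zero entries between different batches. Let $\bar Q$ be the average of these $t-1$ matrices. Two distinct groups share a batch for exactly $u-1$ values of $\alpha$, and every weight is at most one. From (6) and (8),

$$\sum_b\bar Q_{ab}\le1,\qquad\sum_{a,b}\bar Q_{ab}\ge\frac t2,\qquad\bar Q_{ab}\le\frac{u-1}{t-1}\le\frac1{8D}.\tag{11}$$

**Merging step** Let $\mathcal R$ be the set of all $t$ indices. Repeat the following $u$ times.

1. For $a\in\mathcal R$, put $h_a=\sum_{b\in\mathcal R}\bar Q_{ab}$. Among the indices with $h_a\ge1/8$, choose a *center* $a$ with probability proportional to $h_a$.
2. Choose exactly $D$ indices from $\mathcal R$, so that $b$ is included with probability $\pi_b=D\bar Q_{ab}/h_a$.
3. Make the union of the $D$ chosen groups a new group, and remove their indices from $\mathcal R$.

The old groups that were never chosen are discarded.

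These steps are well defined. At most $uD=t/8$ indices are removed, and each removal lowers $\sum_{a\in\mathcal R}h_a$ by at most two. This sum therefore stays at least $t/4$, and

$$\sum_{a\in\mathcal R:\;h_a\ge1/8}h_a\ge t/8.\tag{12}$$

By (11), the numbers $\pi_b$ lie in $[0,1]$, and they add up to $D$. To sample, place consecutive half-open intervals of lengths $\pi_b$ in $[0,D)$. Select the intervals that contain one of the points $\theta,\theta+1,\ldots,\theta+D-1$, with $\theta$ uniform in $[0,1)$.

All probabilities are rational numbers of polynomial length, so $\theta$ can be drawn from a finite uniform grid. We allow uniform random integers as a primitive; they can be simulated by fair coins with exponentially small failure probability. Only index sets are passed from one phase to the next, so the whole procedure takes polynomial time.

### 3.2 Analysis

Fix a set $H\subseteq J$ with $\lambda(H)\le k$. It is used only in the analysis. The *error* of a group is

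$$e_H(G)=\min\{|G\cap H|,\;|G\setminus H|\}.$$

Let $\mathcal E_j(H)$ be the sum of the errors of the groups after $j$ phases. We set $\mathcal E_j(H)=0$ if the procedure has stopped with a splitting set.

**Analysis of one phase** Conditionally on the outcome of the first $j$ phases,

$$\mathbf E\,\mathcal E_{j+1}(H)\le3\,\mathcal E_j(H)+16Dk.\tag{13}$$

*Proof.* The weighting step is deterministic, and there is nothing to prove if it stops. Label each group *inside* if at least half of it lies in $H$, and *outside* otherwise. Let $\mathcal T$ be the set of indices of the inside groups.

Consider one batch. The union of its inside groups differs from the part of $H$ in the batch in exactly $\sum_ae_H(G_a)$ elements, where the sum is over the batch. By (5), and by (4) applied to $\lambda_B$, the connectivity of this union in the matrix $B$ of the batch is at most $k+\sum_ae_H(G_a)$. We apply (7), add over the $8D$ batches, and average over $\alpha$. This gives

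$$\chi:=\sum_{a\in\mathcal T,\;b\notin\mathcal T}\bar Q_{ab}\le\frac{8Dk+\mathcal E_j(H)}s.\tag{14}$$

In any one repetition of the merging step, (12) shows that the probability that $a$ is the center and $b$ is chosen is at most

$$\frac{8h_a}t\cdot\frac{D\bar Q_{ab}}{h_a}=\frac{\bar Q_{ab}}u.$$

Call a chosen group *misplaced* if its label differs from the label of its center. The expected number of misplaced groups over all $u$ repetitions is at most $2\chi$.

To bound the error of a new group, count its elements on the side of $H$ opposite to the label of its center. A misplaced group contributes at most $s$ such elements. Any other chosen group $G_b$ contributes $e_H(G_b)$. No old group is used twice, so

$$\mathbf E\,\mathcal E_{j+1}(H)\le\mathcal E_j(H)+2s\chi.$$

Substituting (14) gives (13). □

The group size $s$ cancels in the last step because the scaling in Section 2.3 acts on whole blocks. Singletons have zero error, so (13) implies

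$$\mathbf E\,\mathcal E_\ell(H)\le8\cdot3^\ell Dk.\tag{15}$$

Thus the bound on the error grows by a factor of about three per phase, while the groups grow by a factor $D$.

**Probability of finding a split** If the branch-width is at most $k$, then for every $W$ of size $w$ the procedure returns a set that splits $W$ with probability at least $1/2$.

*Proof.* Let $s=D^\ell$ be the final group size, so that $w=2\cdot8^\ell s$ and $s>4$. Fix a branch decomposition of width at most $k$, and root it at a new node that subdivides an edge. Every node then has at most two children.

As long as the component of the root contains at least $s/2$ elements of $W$, take a lowest node in that component whose remaining subtree contains at least $s/4$ of them, and delete the edge above it. That subtree contains fewer than $s/2$ elements of $W$, so the node is not the root. At the end every component contains fewer than $s/2$ elements of $W$, and at most $4w/s=8^{\ell+1}$ edges have been deleted.

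Let $\mathcal H$ list one side of each deleted edge, taken in the original tree. This list does not depend on the random choices in the procedure, and $\lambda(H)\le k$ for all $H\in\mathcal H$.

Now let $G$ be any subset of $W$ of size $s$. Contract each component to a node, weighted by the number of elements of $G$ it contains. The resulting tree has a centroid, that is, a node all of whose branches have weight at most $s/2$. For an edge at the centroid, $e_H(G)$ is the weight of the corresponding branch. The centroid itself has weight less than $s/2$. Hence

$$\sum_{H\in\mathcal H}e_H(G)>s/2.$$

If the procedure completes all phases, this inequality applies to a final group, so $\sum_{H\in\mathcal H}\mathcal E_\ell(H)>s/2$. By Markov's inequality, (15), and (10), this has probability at most

$$\frac{2\cdot8^{\ell+1}\cdot8\cdot3^\ell Dk}{D^\ell}=\frac{128\cdot24^\ell k}{D^{\ell-1}}\le\frac12.\qquad\square$$

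### 3.3 Construction of the tree

We now follow [21].

**Dividing a set** Let $S\subseteq J$ satisfy $|S|\ge2$ and $\lambda(S)\le w$. With at most one successful call of the procedure, we can divide $S$ into two nonempty sets of connectivity at most $w$.

*Proof.* If $\lambda(S)<w$, separate any one element and use (4).

Suppose $\lambda(S)=w$. Extend a basis of the vectors in $S$ to a basis of the whole family, using a set $F\subseteq J\setminus S$. Then extend $F$ to a basis of the vectors in $J\setminus S$, using a set $W$. We have $|F|=r(J)-r(S)$ and $|W|=w$. If $T\supseteq S$ and $T\cap W=\emptyset$, then

$$r(T)\ge r(S)+|F\cap T|,\qquad r(J\setminus T)\ge w+|F\setminus T|,$$

and therefore $\lambda(T)\ge w$.

Let $Z$ split $W$. Applying the last inequality to $T=(S\cup Z)\setminus W$, and then (4) and (9), we find

$$\lambda(S\cup Z)\ge w-|W\cap Z|=|W\setminus Z|>\lambda(Z).$$

Submodularity now gives $\lambda(S\cap Z)<w$. The same argument with $J\setminus Z$ gives $\lambda(S\setminus Z)<w$. Neither set equals $S$, so both are nonempty. □

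*Proof of Theorem 2.* For a trial value of $k$, start with $S=J$ and divide sets until only singletons remain. This requires $|J|-1$ divisions. Each call of the procedure is repeated independently up to $\lceil\log_2(|J|/\delta)\rceil$ times, and the trial is abandoned if all repetitions fail. A completed trial gives a branch decomposition of width at most $w\le\psi(k)$. If the branch-width is at most $k$, the trial is completed with probability at least $1-\delta$.

We try $k=1,2,\ldots$ and return the first tree found. No call is needed once $w>|J|$, so there are at most $|J|$ trials. The result follows because $\psi$ is increasing. □

### 3.4 Algorithms that use only ranks

The scaling step uses the entries of the vectors. The following example, a hierarchical version of the hidden-set construction in [22], shows that their ranks are not sufficient.

**Lower bound** Fix $a>0$, and let $\nu$ range over the powers of two. Consider a randomized algorithm that makes at most $\nu^a$ queries to the rank function of a family of $\nu$ vectors and returns a branch decomposition. There is a family of rational vectors with branch-width $O(\sqrt\nu\log^{3/2}\nu)$ on which the algorithm returns width at least $\nu/3$ with probability $1-o(1)$.

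*Proof.* Assign the elements of $J$ at random to the leaves of a complete binary tree. Put $\sigma=\lceil\sqrt{(a+2)\nu\log\nu}\,\rceil$. Call $T$ independent if $|T|\le\nu/2$ and

$$|T\cap H|\le|H|/2+\sigma$$

for the leaf set $H$ of every proper subtree. This matroid is obtained from single elements by direct sums and truncations, so it has a rational representation. It has rank $\nu/2$, because one leaf can be chosen from each pair of sibling leaves.

The complement of the leaf set of a subtree is a disjoint union of at most $\log_2\nu$ such leaf sets. The hidden tree therefore has width at most $(1+\log_2\nu)\sigma$.

For a fixed $T$ with $|T|\le\nu/2$, the variable $|T\cap H|$ is hypergeometric with mean at most $|H|/2$. By Hoeffding's inequality [13], it exceeds its mean by more than $\sigma$ with probability at most $e^{-2\sigma^2/\nu}$. For a larger $T$, apply this to a fixed subset of size $\nu/2$. It follows that every fixed $T$ satisfies

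$$r(T)=\min\{|T|,\nu/2\}\tag{16}$$

except with probability $2\nu e^{-2\sigma^2/\nu}$.

Run the algorithm with the answers (16). Its queries and its output are then independent of the hidden tree. The output has a side $T$ with $\nu/3\le|T|\le\nu/2$. With probability $1-o(1)$, equation (16) is correct for all the queries, for $T$, and for $J\setminus T$. In that event the actual run returns the same tree, and $\lambda(T)=|T|\ge\nu/3$. Averaging over the assignments gives one fixed family with the stated property. □

## 4 Application to semidefinite programming

We return to the matrices $A_1,\ldots,A_m$ and $C_1,\ldots,C_q$. In this section $T$ and $H$ are subsets of $\{1,\ldots,m\}$, and a bar denotes the complement. A *constraint tree* is a tree of maximum degree at most three with leaves $1,\ldots,m$.

### 4.1 A width that is independent of the basis

Define

$$K(T)=\{x\mid A_ix=0\text{ for all }i\notin T\}.$$

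Let $\rho(T)$ be the largest rank of the bilinear form $x^TCy$ on $K(T)\times K(\bar T)$, over all $C$ in the span of the global matrices. Put

$$\kappa(T)=n-\dim K(T)-\dim K(\bar T)+\rho(T).\tag{17}$$

Let $\beta$ be the smallest integer such that $\mathbf{rank}\,A_i\le\beta$ for all $i$, and $\kappa\le\beta$ on all sides of some constraint tree. A congruence changes neither $\kappa$ nor $\beta$.

**Lower bound on the clique number** We have $\beta\le\omega^\star$.

*Proof.* Take an optimal sparse representation $(P,E)$. Each $P^TA_iP$ has at most $\omega^\star$ nonzero rows, so $\mathbf{rank}\,A_i\le\omega^\star$.

Take a clique tree of $E$ [25]. For each $i$, attach a new leaf to a clique that contains the nonzero rows of $P^TA_iP$, and give the leaf a copy of that clique. Replace each node of degree greater than three by a tree of copies of its clique with maximum degree three.

Consider an edge, and let $T$ be the set of constraints on one side. Let $\gamma_1$ be the union of the cliques on that side and $\gamma_2$ the union on the other side. Then $|\gamma_1\cap\gamma_2|\le\omega^\star$, and $E$ has no edges between $\gamma_1\setminus\gamma_2$ and $\gamma_2\setminus\gamma_1$.

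The columns of $P$ with indices in these two differences span subspaces $V_1\subseteq K(T)$ and $V_2\subseteq K(\bar T)$. Every global form vanishes on $V_1\times V_2$. Hence

$$\rho(T)\le(\dim K(T)-\dim V_1)+(\dim K(\bar T)-\dim V_2),$$

and $\kappa(T)\le n-\dim V_1-\dim V_2\le\omega^\star$. Pruning the branches that contain no constraint leaves a constraint tree. □

### 4.2 Reduction to a family of vectors

Let $C=\sum_j\theta_jC_j$, with independent coefficients uniform in $\{1,\ldots,\lceil2^{m+1}n/\delta\rceil\}$. For each $T$, the rank $\rho(T)$ is attained unless a certain nonzero polynomial of degree at most $n$ vanishes at $\theta$. By the Schwartz–Zippel lemma and a union bound, $C$ attains $\rho(T)$ for all $T$ with probability at least $1-\delta/2$. We assume this from now on.

The next construction is a real analogue of the isotropic system of a graph [2]. Define

$$L=\{(x,z_1,\ldots,z_m)\mid z_i\in\mathbf{range}\,A_i,\;\;z_1+\cdots+z_m=Cx\}.$$

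We call $(A_ix,z_i)$ the $i$th *port* of an element of $L$. Let $L(T)$ be the subspace on which all ports outside $T$ vanish, and let $U(T)$ be its projection on the $x$ component. Since $\sum_{i\in T}\mathbf{range}\,A_i=K(\bar T)^\perp$,

$$U(T)=\{x\in K(T)\mid x^TCy=0\text{ for all }y\in K(\bar T)\}.\tag{18}$$

Both $L(T)$ and $U(T)$ increase with $T$. By (2), $L(\emptyset)=\{0\}$ and $U(\{1,\ldots,m\})=\mathbf R^n$.

**Dimension formula** For every $T$,

$$\dim L-\dim L(T)-\dim L(\bar T)=2\kappa(T).\tag{19}$$

*Proof.* By (18), $\dim U(T)=\dim K(T)-\rho(T)$. The kernel of the projection from $L(T)$ to $U(T)$ has dimension $\sum_{i\in T}\mathbf{rank}\,A_i-(n-\dim K(\bar T))$. Adding the two dimensions gives

$$\dim L(T)=\sum_{i\in T}\mathbf{rank}\,A_i-\kappa(T).$$

The function $\kappa$ is symmetric and vanishes on the full set, so (19) follows. □

**Finding a constraint tree** With probability at least $1-\delta/2$, we can find in polynomial time a constraint tree with $2\kappa\le\psi(2\beta)$ on all sides.

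*Proof.* Let $R_i$ be the space of linear functions on $L$ spanned by the coordinates of the $i$th port. Its dimension $d_i$ satisfies $1\le d_i\le2\,\mathbf{rank}\,A_i\le2\beta$. The sum $R_T=\sum_{i\in T}R_i$ is the annihilator of $L(\bar T)$. Hence (19) can be written as

$$\dim R_T+\dim R_{\bar T}-\dim L=2\kappa(T).\tag{20}$$

Following a standard device [17], we replace each subspace by vectors in general position. Choose a rational basis $f_1,\ldots,f_{d_i}$ of $R_i$, and take the vectors $\sum_ja^{j-1}f_j$ for $a=1,\ldots,3d_i$. By the Vandermonde determinant, any $d_i$ of them span $R_i$.

The family of all these vectors has branch-width at most $2\beta$. To see this, take an optimal constraint tree and replace leaf $i$ by a binary tree on the vectors of $R_i$. The old edges have connectivity at most $2\beta$ by (20). Each new edge has a side of rank at most $d_i\le2\beta$.

Apply Theorem 2 to obtain a tree of width at most $\psi(2\beta)$. For each $i$, choose an edge that is balanced for the $3d_i$ vectors of $R_i$. Subdivide it and attach a new leaf $i$. The vectors of $R_i$ on either side of the chosen edge span $R_i$.

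Consider any piece of an original edge. If leaf $i$ lies on one side of it, then so does an entire side of the edge chosen for $i$. The vectors on that side therefore span a space that contains $R_i$. By (20), the division of the constraints at this piece satisfies $2\kappa\le\psi(2\beta)$. At a new leaf, (20) gives $2\kappa(\{i\})\le d_i\le2\beta$. It remains to prune the branches that contain no constraint. □

### 4.3 Change of basis

The last step resembles the elimination of interior variables in solvers for rank-structured matrices [4]. We first recall an observation of Flanders [7].

**Orthogonality** If $x\in U(T)$ and $y\in U(\bar T)$, then

$$x^TC_jy=0\quad\text{for all }j.\tag{21}$$

*Proof.* Choose $\rho(T)$ vectors in $K(T)$ and $\rho(T)$ vectors in $K(\bar T)$ on which the form $C$ has a nonsingular matrix $\Lambda$. Append $x$ to the first list and $y$ to the second. By (18), the new row and column of the matrix of $C$ are zero. The determinant of the matrix of $C+\tau C_j$ on the extended lists is therefore

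$$\tau\,(x^TC_jy)\det\Lambda+O(\tau^2).$$

It vanishes for all $\tau$ because $\rho(T)$ is the maximum rank. □

**Hierarchical basis** Suppose we are given a constraint tree with $2\kappa\le w$ on all sides, where $w\ge\max_i\mathbf{rank}\,A_i$. Then a rational sparse representation with clique number at most $w(1+\log_{3/2}m)$ can be computed in polynomial time.

*Proof.* We build a rooted hierarchy of subsets, starting from $\{1,\ldots,m\}$. If $|T|\ge2$, choose an edge of the constraint tree that is balanced for $T$, and let $H$ be one of its sides. The children of $T$ are $T_1=T\cap H$ and $T_2=T\setminus H$. Every path from the root to a singleton has at most $1+\log_{3/2}m$ nodes.

Elements of $L(H)$ and of $L(\bar H)$ have their nonzero ports in disjoint sets. Therefore

$$L(T)\cap\big(L(H)\oplus L(\bar H)\big)=L(T_1)\oplus L(T_2).$$

By (19), $L(H)\oplus L(\bar H)$ has codimension $2\kappa(H)\le w$ in $L$. Hence $L(T_1)\oplus L(T_2)$ has codimension at most $w$ in $L(T)$. After projection, $U(T_1)+U(T_2)$ has codimension at most $w$ in $U(T)$. This sum is direct by (2).

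Assign to the node $T$ a basis of a complement of $U(T_1)\oplus U(T_2)$ in $U(T)$. To a singleton $\{i\}$ assign a basis of $U(\{i\})$. By (2), $A_i$ is injective on this subspace, so its dimension is at most $\mathbf{rank}\,A_i\le w$. Every node thus receives at most $w$ vectors.

By induction, the vectors assigned to $T$ and its descendants form a basis of $U(T)$. At the root they form a basis of $\mathbf R^n$, which we take as the columns of $P$. Each $U(T)$ is computed directly from the data, and the complement can be selected from its basis. All numbers therefore have polynomial length.

Let $E$ join two columns if their nodes are equal or one is an ancestor of the other. Ordering the columns from the leaves to the root gives a perfect elimination ordering, so $E$ is chordal. Each clique lies on a path from the root, which gives the bound on the clique number.

If a column $x$ is assigned to $T$ and $A_ix\ne0$, then $i\in T$. The nonzero rows of $P^TA_iP$ therefore lie on the path from the root to $\{i\}$ and form a clique. If columns $x$ and $y$ are not joined in $E$, their nodes $T$ and $T'$ are disjoint sets. Then $x\in U(T)$ and $y\in U(T')\subseteq U(\bar T)$, and (21) shows that the corresponding entry of every $P^TC_jP$ is zero. □

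*Proof of Theorem 1.* Find a constraint tree as in Section 4.2 and construct the hierarchical basis. With probability at least $1-\delta$, the result is a sparse representation with clique number at most

$$\psi(2\beta)(1+\log_{3/2}m).\tag{22}$$

The theorem follows from $\beta\le\omega^\star$. □

The same construction, applied to an optimal constraint tree, shows that (17) determines the best clique number up to a logarithmic factor:

$$\beta\le\omega^\star\le2\beta(1+\log_{3/2}m).$$

### 4.4 Maximum cut and graph partitioning

**Maximum cut** Let $A_i=e_ie_i^T$ for $i=1,\ldots,n$, and let the rational cost matrix $C$ be the only global matrix. Then $K(T)$ is a coordinate subspace and $\kappa(T)=\mathbf{rank}\,C_{T\bar T}$. The smallest possible maximum of this rank over the sides of a constraint tree is the *real rank-width* of $C$.

If the real rank-width is at most $k\ge1$, then $\beta\le k$. Section 4.2 finds a rank decomposition of width at most $\psi(2k)/2$, and (22) gives cliques of order $O(\psi(2k)\log n)$. For example, the matrix $C_{ij}=\min\{t_i,t_j\}$, with positive rational $t_i$, is completely dense and has rank-width one. The algorithm gives it cliques of order $O(\log n)$.

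For the adjacency matrix of a graph, the rank-width over the rationals is at most the clique-width [20], and ranks modulo two do not exceed rational ranks. A graph of clique-width at most $k$ therefore has a binary rank decomposition of width $k^{1+o(1)}$ that can be found in randomized polynomial time.

**Graph partitioning** The relaxation in [15, Section 4.2] has the additional constraint matrix $\mathbf 1\mathbf 1^T$, so its aggregate pattern is complete. If we declare this matrix global, $\kappa$ increases by at most one. When the graph Laplacian has real rank-width $k$, the bound (22) gives cliques of order $O(\psi(2k+2)\log n)$. By the argument of Section 4.1, $k$ is at most the treewidth of the graph plus one, and it can be much smaller.

The substitution used in [15] also removes one dimension. The constraint matrices of that reduced problem have rank one and satisfy (2), so Theorem 1 applies to it as well.

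## 5 Conclusions

For SDPs with rational data whose local matrices have no common null vector, the smallest clique number over all sparse representations can be approximated in randomized polynomial time, within a factor $2^{O(\sqrt{\log 2\omega^\star})}\log 2m$. The underlying algorithm finds almost optimal branch decompositions of rational vectors, which is impossible with polynomially many rank queries.

Several questions remain open. The factor $2^{O(\sqrt{\log k})}$ comes from a constant loss in each merging phase, and a polylogarithmic factor may be possible. Our analysis of the scaling step uses positive definiteness and does not extend to finite fields. Theorem 1 does not cover the ordinary aggregate pattern when the constraint matrices of rank one fail to satisfy (2). Finally, practical use would require a faster implementation and a version for numerical ranks.
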